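\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\gw}{\mathrm{gw}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{Preserving the Decisions of Hard Support Vector Machine under Linear Compression Takes the Inverse Sixth Power of the Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how far data can be linearly compressed before the decisions of the hard support vector machine (SVM) are lost. For data in the unit ball with margin $\gamma$, McVay, Liu and Narayanan showed that linear separability survives any distortion of the inner products below $\gamma^2$, and they derived compression lengths that scale as $\gamma^{-4}$. We show that these conditions cannot guarantee that the points which hard-SVM classifies confidently stay correctly classified. The distortion limit for that guarantee has order $\gamma^4$, and the optimal compression length scales as $\gamma^{-6}$. The lower bound on the length holds for every data-independent linear compression and every learning algorithm. As an application, we determine the worst-case error that a Gaussian compression of length $m$ adds to the margin error of hard-SVM: it has order $\frac{\ln(m\gamma^2)}{m\gamma^2}\,e^{-\Theta(m\gamma^6)}$.
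\end{abstract}

\section{Introduction}\label{sec:intro}
In compressed learning, a classifier is trained and evaluated on short linear sketches of the data. The classical justification is that a large margin survives random projection. If the data lie in the unit ball and a fixed hyperplane has margin $\gamma$, then projecting the data and the hyperplane to $m$ dimensions misclassifies only an $e^{-\Omega(m\gamma^2)}$ fraction of the points \cite{av,bbv,kd}. McVay, Liu and Narayanan \cite{mln} moved the question to the level of the data-generating distribution. They proved that its entire support stays linearly separable when inner products are distorted by less than $\gamma^2$. They deduced that a sub-Gaussian matrix with about $W^2/\gamma^4$ rows suffices, where $W$ is the Gaussian width of the support.

Their application is to hard-SVM. They bound its error after compression by a multiple of its error \emph{bound} before compression, with the aim of choosing the compression length from the uncompressed solution alone. That solution is often much better than its bound. One would therefore like a stronger guarantee: a point that the uncompressed hard-SVM classifies correctly, with room to spare, should still be classified correctly. This does not follow by projecting the hyperplane, because a server that receives only sketches never sees the hyperplane.

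We determine the cost of this guarantee. For separability alone, the length in \cite{mln} can be lowered to $W^2/\gamma^2$ by Gordon's escape theorem, as in \cite{bmr}. For the decisions of hard-SVM it must be \emph{raised}, to $W^2/\gamma^6$, and no other oblivious matrix or learning algorithm does better. At shorter lengths the added error decays only about as fast as $1/(m\gamma^2)$, in contrast with the exponential decay for a projected hyperplane.

Earlier works have also compared SVM solutions before and after compression, and the present work differs from them in two ways. First, the guarantees of \cite{paul,zhang13,pw} depend on the rank of the data, or on the number of support vectors and a restricted eigenvalue. Ours need no such assumption. The closest bounds of this kind are for soft-margin SVM, whose score moves by $O(\sqrt\eta)$ when the kernel is perturbed uniformly by $\eta$ \cite{rbht,kc}. We show that the square root is unavoidable for hard-SVM, so this route leads to $\gamma^{-8}$ and misses the right exponent. Second, we prove matching lower bounds. Space lower bounds are known for the soft-margin objective in the streaming model \cite{andoni}, but we know of no earlier lower bound beyond the scale $\gamma^{-2}$ on the compression length needed to preserve the decisions of hard-SVM.

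Section~\ref{sec:main} sets up the problem and states the distortion limit and the main lower bound. Section~\ref{sec:rand} shows that sub-Gaussian matrices attain the lower bound. Section~\ref{sec:gen} gives the tight generalization bound, and Section~\ref{sec:proofs} contains the proofs.

\section{Problem setup and main results}\label{sec:main}
We use the notation of \cite{mln}, with the radius of the data scaled to $1$. Let $\mu$ be a distribution on $\R^n\times\{\pm1\}$ with support $\cZ$, and let $\cX$ be the support of its first marginal. For $\gamma\in(0,1]$, write $\mu\in\cP_\gamma$ if $\cX$ lies in the unit ball and some $(w_0,b_0)$ with $\|w_0\|\le1/\gamma$ satisfies $y(\ip{w_0}{x}+b_0)\ge1$ on $\cZ$.

For a finite training set $\cS\subseteq\cZ$, hard-SVM returns the pair $(w_\cS,b_\cS)$ that minimizes $\|w\|$ subject to $y(\ip wx+b)\ge1$ on $\cS$. In particular $\|w_\cS\|\le1/\gamma$. For $Q\in\R^{m\times n}$, let $(\bar w_\cS,\bar b_\cS)$ be its output on the compressed set $Q\cS$. The two \emph{scores} are
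\[
f_\cS(x):=\ip{w_\cS}{x}+b_\cS\qquad\text{and}\qquad \bar f_\cS(x):=\ip{\bar w_\cS}{Qx}+\bar b_\cS .
\]
If $\cS$ has only one label, both scores equal that label. If $Q\cS$ is not separable, we set $\bar f_\cS:=0$. A random $\cS$ consists of $N$ independent draws from $\mu$ and is independent of $Q$. Throughout,
\[
\lambda:=m\gamma^2\qquad\text{and}\qquad\kappa:=m\gamma^6 .
\]

\begin{definition}[Compression loss]
A function $F:\R^n\to\R$ \emph{loses} the point $(x,y)$ if $yf_\cS(x)\ge\frac12$ and $yF(x)\le0$. The \emph{compression loss} $D(F)$ is the $\mu$-measure of the points that $F$ loses.
\end{definition}

The true error of $F$ is thus at most the margin error $\mu\{yf_\cS(x)<\frac12\}$ plus $D(F)$. Our first result identifies the distortion at which points start to be lost. As in \cite{mln}, $Q$ is \emph{$\eta$-inner-product-preserving} over $\cX$ if $|\ip{Qx}{Qx'}-\ip x{x'}|\le\eta$ for all $x,x'\in\cX$.

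\begin{theorem}\label{thm:dist}
Let $\gamma\le\frac12$ and $0<\eta\le\gamma^2/2$.
\begin{itemize}
\item[i)] If $\mu\in\cP_\gamma$ and $Q$ is $\eta$-inner-product-preserving over $\cX$, then $\sup_{\cX}|\bar f_\cS-f_\cS|\le6\sqrt\eta/\gamma^2$ for every training set $\cS$.
\item[ii)] There are such $\mu$, $Q$ and $\cS$, with $n=3$ and $m=2$, for which $yf_\cS(x)=1$ on all of $\cZ$ and $y\bar f_\cS(x)\le1-\sqrt\eta/(6\gamma^2)$ at some point of $\cZ$.
\end{itemize}
\end{theorem}

For small $\gamma$, therefore, nothing is lost when $\eta<\gamma^4/144$, and a point can be lost when $\eta=36\gamma^4$.

Our main result applies to all matrices and all algorithms. A \emph{compressed learner} is any rule, possibly randomized, that receives $Q$ and the labelled points $Q\cS$ and returns a function of the form $F(x)=g(Qx)$. The function $g$ need not be affine.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\gamma\le\frac1{10}$, $m$ and $N\ge3$ satisfy
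\begin{align}
\ln N\le\lambda\qquad\text{and}\qquad N\ge C\lambda(\ln N)^3\exp\!\big(C\kappa^{1/4}(\ln N)^{3/4}\big),\label{eq:cond}
\end{align}
and let $n$ be sufficiently large. For every distribution of $Q\in\R^{m\times n}$ and every compressed learner, there is $\mu\in\cP_\gamma$ with $|\cX|\le N^3$ such that:
\begin{itemize}
\item[i)] with probability at least $1-3/N^2$, we have $yf_\cS(x)\ge\frac12$ on all of $\cZ$;
\item[ii)] with probability at least $\frac25$, the output of the learner has $D(F)\ge\frac1{100N}$.
\end{itemize}
\end{theorem}

\begin{cor}\label{cor:main}
The conclusion of Theorem~\ref{thm:main} holds in each of the following cases.
\begin{itemize}
\item[i)] $\gamma\le\gamma_0$, $N\ge\gamma^{-5}$ and $m\le c\gamma^{-6}\ln N$, where $\gamma_0,c>0$ are absolute constants.
\item[ii)] $\gamma\le1/C_\delta$, $\lambda\ge C_\delta$ and $N=\lceil\lambda^{1+\delta}e^{C_\delta\kappa}\rceil$, where $\delta\in(0,1]$ and $C_\delta$ depends only on $\delta$. In this case $\E D(F)\ge\frac1{500}\lambda^{-1-\delta}e^{-C_\delta\kappa}$.
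\end{itemize}
\end{cor}

The exponent six arises as follows. Suppose that many training points sit on the margin and share a sideways offset of order $\gamma^2$. Moving them towards the hyperplane by a distance of order $\gamma^3$ tilts the solution enough to flip a distant point. A sketch of length $m$ measures such a move with noise $1/\sqrt m$, and so does not resolve it until $m$ is about $\gamma^{-6}$. To prevent the learner from averaging the noise away, we hide the move by matching moments, a technique from the estimation of nonsmooth functionals \cite{lns,cl,wy}.

All our upper bounds rest on the next proposition. Its first inequality is a version of the basic inequality for sketched convex programs \cite{pw}, and $\tau$ measures compatibility in the sense of \cite{mln}. We drop the subscript $\cS$ when no confusion can arise.

\begin{prop}[Stability of hard-SVM]\label{prop:stab}
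Suppose that $\cS$ has both labels and that $\cS$ and $Q\cS$ are separable. Let $\cK:=co\{\pm x:(x,y)\in\cS\}$. Then $\bar w=Q(w+d)$ for some $d\in(\|w\|^2+\|\bar w\|^2)\cK$ with
\begin{align}
\|Qd\|^2\le\ip wd-\ip{Qw}{Qd}.\label{eq:basic}
\end{align}
Let $\mathcal A$ contain the training points, and put $\tau:=\sup_{x\in\mathcal A}|\ip{Qw}{Qx}-\ip wx|$ and $\bar R:=\sup_{x\in\mathcal A}\|Qx\|$. Then
\begin{align}
\|Qd\|^2\le(\|w\|^2+\|\bar w\|^2)\tau,\qquad|\bar b-b|\le\tau+\bar R\|Qd\|,\qquad\sup_{\mathcal A}|\bar f-f|\le2\tau+2\bar R\|Qd\|.\label{eq:stab}
\end{align}
\end{prop}

\section{The optimal compression length of random sub-Gaussian matrices}\label{sec:rand}
We call $Q$ \emph{sub-Gaussian} if the rows of $\sqrt m\,Q$ are independent, isotropic and sub-Gaussian. Constants in statements about such matrices depend only on the largest sub-Gaussian norm of these rows. Let $\gw(\cT):=\E\sup_{z\in\cT}\ip gz$, with $g$ standard Gaussian, denote the Gaussian width.

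A sub-Gaussian matrix distorts inner products by about $\gw(\cX)/\sqrt m$, so Theorem~\ref{thm:dist} asks for $m$ of order $\gw(\cX)^2/\gamma^8$. Bounding the compatibility directly saves a factor of $\gamma^{-2}$.

\begin{theorem}\label{thm:upper}
Let $\mu\in\cP_\gamma$, let $\cS$ be any fixed training set, and let $Q$ be sub-Gaussian. Let $t,\varepsilon\in(0,1)$ and $W:=\gw(\cX)+\sqrt{\ln(3/\varepsilon)}$. If
\[
m\ge\frac{CW^2}{\gamma^6t^4},
\]
then with probability at least $1-\varepsilon$ the set $Q\cS$ is separable and $\sup_\cX|\bar f_\cS-f_\cS|\le t$.
\end{theorem}

With $t=\frac13$, no point of the support is lost. The distributions in Corollary~\ref{cor:main}(i) have $\gw(\cX)^2\le6\ln N$. Hence the length $W^2/\gamma^6$ is optimal in the worst case, up to a constant factor, among all data-independent linear compressions and all learners.

Sparsity does not lower the exponent for hard-SVM. When $Q$ is Gaussian and the learner is hard-SVM, the random rotation in the proof of Theorem~\ref{thm:main} is unnecessary, and the hard distributions consist of $3$-sparse vectors in dimension $100N^2+2$.

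\section{A tight generalization bound for compressed learning with hard-SVM}\label{sec:gen}
We next allow shorter lengths and ask how much is lost. We assume only that $m$ is at least of order $\gamma^{-2}\ln N$, the usual condition for the training set to remain separable.

\begin{theorem}\label{thm:gen}
Let $\mu\in\cP_\gamma$ and let $Q$ be sub-Gaussian. There are constants $C,c>0$ such that, if $\lambda\ge2$ and $\ln N\le c\lambda$, then $\E D(\bar f_\cS)\le C\lambda^{-1}(\ln\lambda)e^{-c\kappa}$. Consequently,
\[
\E\,\mu\{y\bar f_\cS(x)\le0\}\le\E\,\mu\{yf_\cS(x)<\tfrac12\}+C\,\frac{\ln(m\gamma^2)}{m\gamma^2}\,e^{-cm\gamma^6}.
\]
\end{theorem}

Unlike the bound of \cite{mln}, this compares the compressed solution with the actual margin error of the uncompressed one. The added term does not depend on the dimension, the support or the sample size. By Corollary~\ref{cor:main}(ii), no oblivious compression or learner can improve the power of $\lambda$ or the order of the exponent. For hard-SVM, even the logarithm is necessary.

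\begin{theorem}\label{thm:genlow}
There is an absolute constant $C$ with the following property. Let $\gamma\le1/C$ and $\lambda\ge C$, and let $Q$ have independent $\mathcal N(0,1/m)$ entries. There are $n$, a sample size $N$ allowed in Theorem~\ref{thm:gen}, and $\mu\in\cP_\gamma$ such that conclusion (i) of Theorem~\ref{thm:main} holds and
\[
\E D(\bar f_\cS)\ge\frac{\ln\lambda}{C\lambda}\,e^{-C\kappa}.
\]
\end{theorem}

In the range of these two theorems, and for small $\gamma$, the compression length that guarantees expected loss at most a small $\varepsilon$ is therefore
\[
\Theta\!\left(\frac{\ln(1/\varepsilon)}{\gamma^2\varepsilon}\right)\ \text{ if }\varepsilon\ge\gamma^3,\qquad\qquad\Theta\!\left(\frac{\ln(1/\varepsilon)}{\gamma^6}\right)\ \text{ if }\varepsilon\le\gamma^5 .
\]
The lost points in our examples are rare and absent from the training set. The lower bounds are thus consistent with the worst-case error rate $O(1/(\gamma^2N))$ of hard-SVM \cite{hk}, which needs only the margin and the radius to be preserved. We have not tried to optimize constants.

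\section{Proofs}\label{sec:proofs}
Three short lemmas are stated first and proved in the appendix.

\begin{lemma}[Tilting]\label{lm:tilt}
Let $\gamma,\rho>0$, $\ell\ge0$ and $0<\alpha\le\min\{1,\rho^2/(2\gamma^2)\}$. In $\R\times\R\times\R^M$, let $\cS$ consist of the negative point $(-\gamma,0,0)$ and the positive points $(\gamma,0,0)$ and $(\gamma(1-\alpha),\rho,\ell e_j)$, $j\in J$, where $K:=|J|\ge1$. Then
\[
b_\cS=0,\qquad w_\cS=\Big(\frac1\gamma,\ K\nu\rho,\ \nu\ell\sum_{j\in J}e_j\Big),\qquad\text{where }\nu:=\frac{\alpha}{K\rho^2+\ell^2}.
\]
\end{lemma}

\begin{lemma}[Matching moments]\label{lm:mom}
Let $L\ge1$ be an integer, $B:=\sqrt L/4$ and $0<a\le B$. There are distributions $P_0$ on $[0,B]$ and $P_1$ on $\{-a\}\cup[0,B]$, each with at most $L+2$ atoms, such that:
\begin{itemize}
\item[i)] $P_1\{-a\}\ge\exp(-4L^{3/4}\sqrt a)$;
\item[ii)] for every $\theta\in[0,1]$, the laws of $\theta t+\mathcal N(0,1)$ under $t\sim P_0$ and under $t\sim P_1$ are within total variation distance $2^{-L}$.
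\end{itemize}
\end{lemma}

\begin{lemma}[Deviation]\label{lm:dev}
Let $Q$ be sub-Gaussian, let $e$ be a unit vector, let $\cT$ lie in the ball of radius $r$, and let $u\ge0$. There is a constant $C_0$ such that, if $\Delta:=C_0(\gw(\cT)+ur)/\sqrt m\le r$, then with probability at least $1-3e^{-u^2}$,
\[
\big|\|Qz\|-\|z\|\big|\le\Delta\quad\text{and}\quad|\ip{Qe}{Qz}-\ip ez|\le\Delta\qquad\text{for all }z\in\cT .
\]
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:stab}}
Let $\cS^\pm$ be the two classes, and let $\mathcal C:=co(\cS^+)-co(\cS^-)\subseteq2\cK$. By the geometry of hard-SVM \cite{bb}, $w=2v/\|v\|^2=\frac12\|w\|^2v$, where $v$ is the shortest vector of $\mathcal C$. Likewise $\bar w=Q\tilde w$, where $\tilde w=\frac12\|\bar w\|^2\bar v$ for some $\bar v\in\mathcal C$. Put $d:=\tilde w-w$, which lies in $(\|w\|^2+\|\bar w\|^2)\cK$.

Feasibility gives $\ip w{\bar v}\ge2$ and $\ip{\bar w}{Qv}\ge2$, that is,
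\[
\ip w{\tilde w}\ge\|\bar w\|^2\qquad\text{and}\qquad\ip{\bar w}{Qw}\ge\|w\|^2 .
\]
Adding these gives $\ip wd\ge\ip{\bar w}{Qd}=\ip{Qw}{Qd}+\|Qd\|^2$, which is \eqref{eq:basic}.

The right side of \eqref{eq:basic} is a linear function of $d$ that is at most $\tau$ on $\cK$. This gives the first bound in \eqref{eq:stab}. For $x\in\mathcal A$ we have $|\ip{\bar w}{Qx}-\ip wx|\le\tau+\bar R\|Qd\|$. The other two bounds follow, because $b=1-\min_{\cS^+}\ip wx$ and $\bar b=1-\min_{\cS^+}\ip{\bar w}{Qx}$. \done

\subsection{Proof of Theorem~\ref{thm:dist}}
For (i), we may assume that $\cS$ has both labels. Every $z\in\mathcal C$ satisfies $\|Qz\|^2\ge\|z\|^2-4\eta\ge2\gamma^2$. So $Q\cS$ is separable and $\|\bar w\|^2\le2/\gamma^2$. Take $\mathcal A=\cX$. Since $w\in\|w\|^2\cK$, we have $\tau\le\eta/\gamma^2$. Also $\bar R^2\le\frac32$. By \eqref{eq:stab},
\[
\sup_\cX|\bar f-f|\le\frac{2\eta+2\sqrt{9\eta/2}}{\gamma^2}\le\frac{6\sqrt\eta}{\gamma^2}.
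\]

For (ii), let $\rho:=\sqrt{\eta/2}$ and $\alpha:=\rho^2/(2\gamma^2)$. Let $\mu$ be supported on the negative point $(-\gamma,0,0)$ and the positive points $(\gamma,0,0)$, $(\gamma,\rho,\rho)$ and $x_*:=(\gamma,-\frac12,0)$. Let $\cS$ consist of the first three. Then $f(x)=x_1/\gamma$. Define
\[
Q(x_1,x_2,x_3):=(x_1-\gamma\alpha x_3/\rho,\ x_2).
\]
Only inner products involving $(\gamma,\rho,\rho)$ change, and they change by at most $2\gamma^2\alpha+\rho^2=\eta$. This point is mapped to $(\gamma(1-\alpha),\rho)$. Lemma~\ref{lm:tilt} with $K=1$ and $\ell=0$ gives
\[
\bar f(x_*)=1-\frac{\alpha}{2\rho}=1-\frac{\sqrt\eta}{4\sqrt2\,\gamma^2}\le1-\frac{\sqrt\eta}{6\gamma^2}.
\]
This completes the proof. \done

\subsection{Proof of Theorem~\ref{thm:main}}
We construct two distributions that disagree on the label of one rare point. We then show that hard-SVM labels this point correctly under both, while their compressed samples are nearly indistinguishable.

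Taking $C$ large in \eqref{eq:cond} makes $N$ as large as we wish and gives $\kappa\le C^{-4}\ln N$. Put
\[
L:=\lceil\log_2(100N)\rceil,\qquad a:=\max\{L^{-3/2},\,4096\sqrt\kappa\},\qquad\alpha:=\frac a{8\sqrt\lambda},\qquad\rho:=\frac\alpha8 .
\]
Then $\ln N\le L\le4\ln N$ and $a\le B=\sqrt L/4\le\sqrt\lambda/2$. Let $P_0,P_1$ be given by Lemma~\ref{lm:mom}, and let $p:=P_1\{-a\}$. We have $p\ge\exp(-4-256\kappa^{1/4}L^{3/4})$. So for large $C$, condition \eqref{eq:cond} yields
\begin{align}
Np\ge6144\,\lambda L^3 .\label{eq:Np}
\end{align}

Let $\gamma':=2\gamma$ and $M:=100N^2$. For $h\in\{0,1\}$, define $\mu_h$ on $\R\times\R\times\R^M$ as follows.
\begin{itemize}
\item The \emph{anchors} $(\pm\gamma',0,0)$ have labels $\pm1$ and mass $\frac14$ each.
\item The \emph{query} $x_*:=(\gamma',-\frac12,0)$ has label $(-1)^h$ and mass $\frac1{100N}$.
\item The remaining mass goes to positive \emph{background} points $(\gamma'(1+\xi),\rho,\frac12e_j)$. Here $j$ is uniform on $[M]$, and independently $\xi=t/(8\sqrt\lambda)$ with $t\sim P_h$.
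\end{itemize}
Since $|\xi|\le\frac1{16}$, all points lie in the unit ball. There are at most $3+(L+2)M\le N^3$ of them. Call a background point \emph{deficient} if $\xi=-\alpha$. Every other background point has $\xi\ge0$, and $\mu_0$ has no deficient points. With $b_0=0$, the vector $w_0=(1/\gamma',8h,0)$ separates $\mu_h$, and $\|w_0\|^2\le\frac1{4\gamma^2}+64\le\gamma^{-2}$. Hence $\mu_h\in\cP_\gamma$.

\begin{lemma}\label{lm:succ}
Under either $\mu_h$, with probability at least $1-3/N^2$ we have $yf_\cS(x)\ge\frac12$ on the whole support.
\end{lemma}

\emph{Proof:} Both anchors are drawn except with probability $2(3/4)^N\le2/N^2$. Assume that they are. Under $\mu_0$ we then have $f_\cS(x)=x_1/\gamma'$, and we are done.

Under $\mu_1$, let $K$ be the number of distinct deficient points in $\cS$. Given the earlier draws, each draw is a new deficient point with probability at least $p/3$. By the Chernoff bound and \eqref{eq:Np}, except with probability $e^{-Np/24}\le e^{-2\lambda}\le N^{-2}$,
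\[
K\ge Np/6\ge1024\lambda/a^2=16/\alpha^2,\qquad\text{and so}\qquad K\rho^2\ge\tfrac14 .
\]
The bound $a\ge4096\sqrt\kappa$ says that $\alpha\ge512\gamma^2$, or equivalently $\alpha\le\rho^2/(2\gamma'^2)$. So Lemma~\ref{lm:tilt}, with $\gamma'$ and $\ell=\frac12$, gives the solution for the anchors and these $K$ points. Its coordinates are nonnegative, and the second one equals $8K\rho^2/(K\rho^2+\frac14)\ge4$.

This solution gives the query a score of at most $-1$, and every non-deficient background point a score of at least $1$. It is therefore feasible for all of $\cS$, and hence optimal for $\cS$. The deficient points outside $\cS$ have score at least $1-\alpha\ge\frac12$. \done

\begin{lemma}\label{lm:tv}
Let $G$ be an $m\times(M+2)$ matrix of independent standard Gaussians. The laws of $(G\cS,Gx_*)$ under $\mu_0$ and under $\mu_1$ are within total variation distance $0.06$.
\end{lemma}

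\emph{Proof:} Modify each experiment in two ways. Replace every draw of the query by a background draw, and give every background draw a fresh Gaussian vector $z$ in place of the column of $G$ indexed by $j$. The modified experiment can be coupled to agree with the original unless the query is drawn or an index $j$ repeats. This has probability at most $\frac1{100}+\frac{N^2}{2M}\le0.02$.

In the modified experiments, condition on the first two columns $g_1,g_2$ of $G$ and on which draws are which anchors. These have the same law for both values of $h$, and they determine $Gx_*$. The background observations are then independent copies of
\[
\gamma'(1+\xi)g_1+\rho g_2+\tfrac12z .
\]
Only the component along $g_1$ depends on $\xi$. After a known shift and scaling it equals $\theta t+\mathcal N(0,1)$, where $\theta=\|g_1\|/(2\sqrt m)$. We have $\theta\le1$ except with probability $e^{-m/2}\le0.01$. In that case Lemma~\ref{lm:mom} bounds the conditional distance by $N2^{-L}\le0.01$. The total is at most $2(0.02)+0.01+0.01$. \done

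Now embed $\mu_h$ in $\R^n$ by a uniformly random $n\times(M+2)$ matrix $U$ with orthonormal columns, independent of $Q$. Hard-SVM commutes with this embedding, so Lemma~\ref{lm:succ} gives conclusion (i) for every $U$.

Write $Q=A\Pi$, where $\Pi\in\R^{m\times n}$ has orthonormal rows, and put $G:=\sqrt n\,\Pi U$. By rotation invariance, $G$ is independent of $Q$ and is distributed as $\sqrt n$ times an $m\times(M+2)$ corner of a uniformly random orthogonal matrix. As $n\to\infty$, this law converges in total variation to that of a standard Gaussian matrix \cite{del}. Take $n$ so large that the distance is at most $0.01$.

The learner's score at the embedded query is a randomized function of $Q$ and $(G\cS,Gx_*)$. By Lemma~\ref{lm:tv}, its laws for $h=0$ and $h=1$ are within distance $0.08$. The query has opposite labels in the two cases, so the two probabilities of misclassifying it sum to at least $0.92$. Thus for some $h$ and some fixed $U$, it is misclassified with probability at least $0.46$. It is then lost with probability at least $0.46-3/N^2\ge\frac25$. \done

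\subsection{Proof of Corollary~\ref{cor:main}}
For (i), pad $Q$ with zero rows so that $m=\lfloor c\gamma^{-6}\ln N\rfloor$. Choose $c\le1$ with $Cc^{1/4}\le0.1$. For small $\gamma$ we have $\ln N\le\lambda\le N^{0.8}\ln N$. The right side of the second inequality in \eqref{eq:cond} is then at most $CN^{0.9}(\ln N)^4\le N$.

For (ii), Young's inequality gives $C\kappa^{1/4}(\ln N)^{3/4}\le\frac\delta8\ln N+C'_\delta\kappa$, and $C(\ln N)^3\le N^{\delta/8}$ once $\lambda$ is large. So it suffices that $N^{1-\delta/4}\ge\lambda e^{C'_\delta\kappa}$, which holds when $C_\delta\ge2C'_\delta$. Finally,
\begin{align}
\ln N\le1+2\ln\lambda+C_\delta\gamma^4\lambda,\label{eq:lnN}
\end{align}
which is at most $\lambda$ when $C_\delta$ is large. \done

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}
We may assume that $\cS$ has both labels. Apply Lemma~\ref{lm:dev} with $e=w/\|w\|$, $\cT=\cX\cup\{e\}$, $r=1$ and $u=\sqrt{\ln(3/\varepsilon)}$. Since $\gw(\cT)\le\gw(\cX)+1$, we have $\Delta\le2C_0W/\sqrt m\le\gamma/2$. With $\mathcal A=\cX$, it follows that $\tau\le\Delta/\gamma\le\frac12$ and $\bar R\le2$. Hence $(2Qw,2b)$ is feasible for $Q\cS$, and
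\begin{align}
\|Qw\|\le2/\gamma,\qquad\|\bar w\|\le4/\gamma,\qquad d\in17\gamma^{-2}\cK.\label{eq:crude}
\end{align}
By \eqref{eq:stab},
\[
\sup_\cX|\bar f-f|\le2\tau+\frac{4\sqrt{17\tau}}\gamma\le\frac{19\sqrt\tau}{\gamma}\le19\left(\frac{2C_0W}{\gamma^3\sqrt m}\right)^{1/2},
\]
which is at most $t$ when $C$ is large. \done

\subsection{Proof of Theorem~\ref{thm:gen}}
We first sharpen the bound on $\|Qd\|$ by localization. We then show that the number of lost points is governed by $\|Qd\|^2$ in place of $\gamma^{-2}$. Since $\kappa\le\lambda$, the theorem is trivial for bounded $\lambda$, so we assume that $\lambda$ is large. Let $r_0:=\frac1{100}$.

\begin{lemma}\label{lm:loc}
There are constants $c_1,c_2,C_1>0$ with the following property. Put $\varepsilon_*:=e^{-c_1\kappa}/\lambda$ and $r^2:=\max\{r_0^2,C_1N\varepsilon_*\}$. Fix a list of $2N$ points of $\cZ$, and let $\mathcal A$ be the set of their feature vectors. Let $\cS$ consist of $N$ of these points and have both labels. With probability at least $1-6e^{-c_2\lambda}$, the set $Q\cS$ is separable, $\tau\le\frac1{10}$, $\bar R\le2$ and $\|Qd\|\le6r$.
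\end{lemma}

\emph{Proof:} Let $c_3:=1/(20C_0)$, $c_2:=(c_3r_0)^2$, $u:=\sqrt{c_2\lambda}$ and $e:=w/\|w\|$. The set $\mathcal A\cup\{e\}$ has width at most $\sqrt{2\ln(2N+1)}\le c_3\sqrt\lambda$, provided that the constant $c$ of the theorem is small. Lemma~\ref{lm:dev} applies to it with $\Delta\le\gamma/10$. As in Section~\ref{pf:upper}, we get separability, $\tau\le\frac1{10}$, $\bar R\le2$ and \eqref{eq:crude}. In particular $\|Qd\|\le6/\gamma$, so we may assume that $r\le1/\gamma$.

Let $\cT:=\{z\in17\gamma^{-2}\cK:\|z\|\le r\}$. By \cite[Proposition~1]{bellec}, the convex hull of $k\ge2$ points of the unit ball, intersected with the ball of radius $s$, has width at most $\min\{s\sqrt k,\,4\sqrt{\max(1,\ln(4eks^2))}\}$. Hence
\[
\gw(\cT)\le\min\Big\{r\sqrt{2N},\ 68\gamma^{-2}\sqrt{\ln(e+N\gamma^4r^2)}\Big\}.
\]
We claim that $c_1$ and $C_1\ge1$ can be chosen so that $\gw(\cT)\le c_3r^2\sqrt\lambda$. Let $c_4:=(c_3/68)^2$ and $c_1:=c_4r_0^4/2$, and note that $N\le\lambda r^2e^{c_1\kappa}/C_1$. If $\kappa$ exceeds a large constant $\kappa_0$, then
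\[
\ln(e+N\gamma^4r^2)\le\ln(e+\kappa r^4e^{c_1\kappa})\le c_1\kappa+\ln\kappa+1+r^4\le c_4\kappa r^4,
\]
and the second term of the minimum proves the claim. If $\kappa\le\kappa_0$, the first term proves it once $C_1\ge2e^{c_1\kappa_0}/c_3^2$.

We also have $ur\le c_3r^2\sqrt\lambda$, so Lemma~\ref{lm:dev} applies to $\cT$ with $\Delta\le\gamma r^2/10$. Thus, for all $z\in\cT$,
\[
\big|\|Qz\|-\|z\|\big|\le r/10\qquad\text{and}\qquad|\ip{Qw}{Qz}-\ip wz|\le r^2/10 .
\]
Suppose that $\|d\|>r$. Then $z:=rd/\|d\|$ lies in $\cT$, and \eqref{eq:basic} gives $\|Qz\|^2\le r^2/10$. This contradicts $\|Qz\|\ge0.9r$. So $d\in\cT$ and $\|Qd\|\le2r$. \done

Draw $2N$ points $(x_j,y_j)$ from $\mu$, and let $\cS$ be indexed by a uniformly random $N$-subset $I$ of $[2N]$. Let $Y$ count the indices $j\notin I$ whose points are lost by $\bar f$, so that $\E D(\bar f)=\E Y/N$. If $\cS$ has one label, then $Y=0$. Let $\mathcal G$ be the event that $\cS$ has both labels and the conclusion of Lemma~\ref{lm:loc} holds. Then
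\begin{align}
\E D(\bar f)\le\E[Y\mathbf 1_{\mathcal G}]/N+6e^{-c_2\lambda}.\label{eq:split}
\end{align}
The last term is $O(\lambda^{-1}e^{-c_2\kappa/2})$. If $r=r_0$, then on $\mathcal G$ the bound \eqref{eq:stab} gives $|\bar f-f|\le0.44$ on $\mathcal A$, so $Y=0$. We may therefore assume that $r^2=C_1N\varepsilon_*\ge r_0^2$.

We discretize $\bar f-f$ by the perceptron argument of \cite{zhang02}. Let $\phi_j:=(Qx_j,1)$ and $v:=(Qd,\bar b-b)$. On $\mathcal G$ we have $\|\phi_j\|^2\le5$ and $\|v\|\le28r$, and $\ip v{\phi_j}$ is within $\frac1{10}$ of $(\bar f-f)(x_j)$. Start from $v'=0$. While $|\ip{v-v'}{\phi_j}|>\frac1{10}$ for some $j$, add $\pm\phi_j/50$ to $v'$, with the sign of this inner product. Each step lowers $\|v-v'\|^2$ by at least $\frac1{500}$, so there are at most $k:=\lceil4\cdot10^5r^2\rceil$ steps.

Let $\mathcal H$ be the set of functions $j\mapsto\ip{v'}{\phi_j}$, where $v'$ is a sum of at most $k$ vectors $\pm\phi_i/50$. It does not depend on $I$, and $|\mathcal H|\le\binom{4N+k}k$. We have shown that on $\mathcal G$ some $g\in\mathcal H$ satisfies
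\begin{align}
|g(j)-(\bar f-f)(x_j)|\le\tfrac15\qquad\text{for all }j\in[2N].\label{eq:cover}
\end{align}

For $J\subseteq[2N]$, let $f_J$ be the uncompressed score trained on $J$, with $f_\emptyset:=0$. For $g\in\mathcal H$, define
\[
A_g:=\{j:y_jg(j)<-\tfrac14\},\qquad B_g:=\{j\in A_g:\ y_j(f_{I\setminus A_g}(x_j)+g(j))\le\tfrac12\}.
\]
Suppose that $\mathcal G$ and \eqref{eq:cover} hold. Every $j\in I\cap A_g$ has $y_jf(x_j)>1+\frac14-\frac15>1$. Deleting such inactive constraints does not change the solution, so $f_{I\setminus A_g}=f$. Every $j\in I$ has $y_j(f(x_j)+g(j))\ge\frac45$, so $B_g\cap I=\emptyset$. Every lost $j$ has $y_jg(j)\le-\frac3{10}$ and $y_j(f(x_j)+g(j))\le\frac15$, so it belongs to $B_g$. Thus $Y\mathbf 1_{\mathcal G}\ge t\ge1$ implies the event
\[
\mathcal E_t:=\{\text{some }g\in\mathcal H\text{ has }|B_g|\ge t\text{ and }B_g\cap I=\emptyset\}.
\]

Fix $Q$ and the $2N$ points. If $I$ were chosen by independent fair coins, then $I\cap A_g$ would be independent of $B_g$, and $\mathcal E_t$ would have probability at most $|\mathcal H|2^{-t}$. Conditioning on $|I|=N$ multiplies this bound by at most $2N+1$. Summing over $t$, and using that $k$ is within constant factors of $N\varepsilon_*$, we obtain
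\[
\E[Y\mathbf 1_{\mathcal G}]\le2\log_2\binom{4N+k}k+2=O\big(N\varepsilon_*\ln(1/\varepsilon_*)\big)=O\Big(N\,\frac{\ln\lambda}\lambda\,e^{-c_1\kappa/2}\Big).
\]
Together with \eqref{eq:split}, this proves the theorem. \done

\subsection{Proof of Theorem~\ref{thm:genlow}}
Let $s:=300(1+\sqrt\kappa)$, so that $s^2=O(1+\kappa)$. Suppose first that $e^{25s^2}>1/(100\gamma^2)$. Then $\lambda=\kappa\gamma^{-4}\le e^{O(1+\kappa)}$, and the theorem follows from Corollary~\ref{cor:main}(ii) with $\delta=1$. The sample size is allowed in Theorem~\ref{thm:gen} by \eqref{eq:lnN}.

So assume that $e^{25s^2}\le1/(100\gamma^2)$. Below, $o(1)$ refers to $\lambda\to\infty$ and is uniform in the other parameters. Put
\[
N:=\lceil\lambda e^{25s^2}\rceil,\qquad T:=\lfloor\lambda^{1/4}\rfloor,\qquad\rho:=s/\sqrt\lambda,\qquad q:=\ln(2T)/N .
\]
Then $T+N\le m/25$, and $\ln N=O(\ln\lambda+\gamma^4\lambda)$ is allowed in Theorem~\ref{thm:gen}. If $\kappa\le1$ then $s\le600$, and otherwise $\lambda\ge\gamma^{-4}\ge e^{50s^2}$. In both cases $\rho T=o(1)$.

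Define $\mu$ on $\R\times\R^T\times\R^N$ as follows. The anchors $(\pm\gamma,0,0)$ have labels $\pm1$ and mass $\frac14$ each. The $T$ positive queries $(\gamma,-\frac12e_t,0)$ have mass $q$ each. The remaining mass is uniform on the $N$ positive background points $(\gamma,\rho\mathbf 1,\frac12e_j)$. Then $\mu\in\cP_\gamma$, and $yf_\cS(x)=1$ on $\cZ$ whenever both anchors are drawn. The idea is that compression noise makes some background points deficient, and that the resulting tilt falls on a query that was not drawn.

Let $V$ be the number of queries not drawn. Then $\mathbb P[V=1]\ge\E V-\E V(V-1)\ge\frac14-o(1)$. With probability $1-o(1)$, both anchors and at least $N/4$ distinct background points are drawn. Fix an $\cS$ with all these properties, and let $t_*$ index the missing query.

Let $g$ be the first column of $Q$. For each other column $Q_i$, put $\xi_i:=\ip g{Q_i}/(\gamma\|g\|^2)$, and let $H$ be the matrix of the projections of these columns onto $g^\perp$. Given $g$, the $\xi_i$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma^2=1/(\lambda\|g\|^2)$. With probability $1-o(1)$, we have $\|g\|^2\in[0.98,1.02]$, and all singular values of $H$ lie in $[\frac12,2]$ because $T+N\le m/25$.

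For a weight vector $u\in\R^m$, let $a:=\gamma\ip ug$, and let $p=(\omega,\zeta)\in\R^T\times\R^N$ list the values $\ip u{Q_i}$. Then $p-a\xi=H^\top u$. Minimizing $\|u\|^2$ for given $(a,p)$ shows that the compressed hard-SVM minimizes the \emph{cost}
\[
\frac{a^2-1}{\gamma^2\|g\|^2}+\Phi(p-a\xi),\qquad\text{where}\quad\tfrac14\|z\|^2\le\Phi(z):=z^\top(H^\top H)^{-1}z\le4\|z\|^2 .
\]
With $\theta:=a+b-1$, the constraints are
\[
\theta\ge0,\qquad a\ge1+\tfrac\theta2,\qquad\omega_t\le2\theta\ \ (t\ne t_*),\qquad\theta+\rho\textstyle\sum_t\omega_t+\frac12\zeta_j\ge0\ \ (j\text{ drawn}).
\]

One feasible choice is $a=1$, $\theta=0$, $\omega=4e_{t_*}$ and $\zeta_j=\max\{\xi_j,-8\rho\}$. We have $\E\sum_t\xi_t^2=o(1)$ and
\[
\E\textstyle\sum_j(-\xi_j-8\rho)_+^2\le N\sigma^2e^{-32\rho^2/\sigma^2}\le3e^{-6s^2}.
\]
So with probability at least $0.99-o(1)$, this choice costs at most $70$. In that case the optimum has $\theta\le a^2-1\le72\gamma^2\le\rho/3$, where we used $\rho/\gamma^2=s/\sqrt\kappa\ge300$.

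Next, $\mathbb P[\xi_j\le-6\rho]\ge e^{-19s^2}$. So with probability $1-o(1)$, at least $\lambda e^{6s^2}/8$ of the drawn background indices have $\xi_j\le-6\rho$.

Suppose that all these events hold and that the optimum gives the missing query a positive score, that is, $\omega_{t_*}<2+2\theta$. Then $\sum_t\omega_t\le2+2T\theta$, and every drawn $j$ has
\[
\zeta_j\ge-2\theta-4\rho-4\rho T\theta\ge-5\rho .
\]
Each drawn $j$ with $\xi_j\le-6\rho$ then has $\zeta_j-a\xi_j\ge\rho$. The cost is at least $\frac14\rho^2\cdot\lambda e^{6s^2}/8>70$, a contradiction.

The missing query is therefore lost with overall probability at least $\frac15$. Hence $\E D(\bar f_\cS)\ge q/5\ge\lambda^{-1}(\ln\lambda)e^{-O(1+\kappa)}$. \done

\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{lm:tilt}}
The stated pair meets every constraint with equality, because $1-\alpha+\nu(K\rho^2+\ell^2)=1$. Give the multiplier $\nu$ to each point indexed by $J$, and give the multipliers
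\[
\nu_+:=\tfrac12\big(\gamma^{-2}-K\nu(2-\alpha)\big)\qquad\text{and}\qquad\nu_-:=\nu_++K\nu
\]
to $(\gamma,0,0)$ and $(-\gamma,0,0)$. They are nonnegative, since $K\nu\le\alpha/\rho^2\le1/(2\gamma^2)$. With these multipliers, $\sum_i\nu_iy_i=0$ and $\sum_i\nu_iy_ix_i$ is the stated vector. These are the Karush--Kuhn--Tucker conditions. \done

\subsection{Proof of Lemma~\ref{lm:mom}}
Let $T_L$ be the Chebyshev polynomial, and let $0=t_0<\dots<t_L=B$ be the points where $T_L(1-2t_j/B)=(-1)^j$. By Lagrange interpolation there are coefficients $c_j$, of sign $(-1)^j$, such that $P(-a)=\sum_jc_jP(t_j)$ for every polynomial $P$ of degree at most $L$. In particular, $\sum_jc_j=1$ and
\[
\textstyle\sum_j|c_j|=T_L(1+2a/B)\le\exp(2L\sqrt{a/B})=\exp(4L^{3/4}\sqrt a).
\]
Let $Z:=\sum_{j\text{ even}}c_j$, and define
\[
P_0:=\frac1Z\sum_{j\text{ even}}c_j\delta_{t_j},\qquad P_1:=\frac1Z\Big(\delta_{-a}+\sum_{j\text{ odd}}|c_j|\delta_{t_j}\Big).
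\]
These are probability distributions whose first $L$ moments agree. Since $P_1\{-a\}=1/Z$, claim (i) holds.

For (ii), let $\varphi$ be the standard Gaussian density. We have $\varphi(x-\theta t)=\varphi(x)\sum_k(\theta t)^kHe_k(x)/k!$, where the Hermite polynomials satisfy $\int|He_k|\varphi\le\sqrt{k!}$. The terms with $k\le L$ cancel between the two mixtures. So their total variation distance is at most
\[
\sum_{k>L}\frac{B^k}{\sqrt{k!}}\le\sum_{k>L}\Big(\frac{eL}{16k}\Big)^{k/2}\le2^{-L},
\]
as required. \done

\subsection{Proof of Lemma~\ref{lm:dev}}
By \cite[Theorem~1.4]{lmpv}, for a bounded set $\cT'$, with probability at least $1-e^{-u^2}$,
\[
\sup_{z\in\cT'}\big|\|Qz\|-\|z\|\big|\le\frac{C'}{\sqrt m}\Big(\gw(\cT')+u\sup_{z\in\cT'}\|z\|\Big),
\]
where $C'$ depends only on the sub-Gaussian norm. Apply this to $\cT$, $\cT+re$ and $\cT-re$. These sets have the same width and have radius at most $2r$. With $C_0:=6C'$, norms on all three change by at most $\Delta/3$, so squared norms change by at most $5r\Delta/3$. The bound on inner products now follows from $4r\ip ez=\|z+re\|^2-\|z-re\|^2$. \done

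\end{document}
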